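# Diffusion Models Need Invisible Errors: The Computational Price of Energy-Based Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of a diffusion model is a gradient, and projecting a learned field onto gradients can only reduce its error. Parametrizing the network as the gradient of an energy therefore appears to cost nothing. We show that for networks of polynomial size it can cost almost everything, and we determine the worst-case price.

First, assuming one-way functions, we construct samplable distributions on $\mathbb R^d$ and find the asymptotically exact trade-off between the gradient (observable) and solenoidal (invisible) errors of efficient networks. Reducing the former forces the latter to grow. On one such distribution an unconstrained network has score error $d^{\delta}$, for arbitrarily small $\delta>0$, while no energy-based model removes a constant fraction of the $\Theta(d)$ error of the white-noise score. Second, we convert any efficient score network into an energy-based one while multiplying its error by $O(d\log^2d)$, up to an inverse-polynomial additive term. Our lower bound shows that the exponent of $d$ is optimal. Third, we prove that a separation of this kind exists if and only if one-way functions exist.

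## 1 Introduction

Denoising score matching (DSM) [1, 2] fits a vector field $s$ to the scores $s^\star_t=\nabla\log p_t$ of the noised data. Khelifa, Turner and Venkataramanan [3] split its squared $L^2$ error into a gradient part and a solenoidal part, and show that the first suffices to control the sampler:

$$
\mathcal E=\mathcal E_{\rm obs}+\mathcal E_{\rm inv},\qquad \mathrm{KL}(p_{t_0}\,\|\,\hat p_{t_0})\le \mathcal E_{\rm obs}. \tag{Observable}
$$

They report that training reduces their estimate of $\mathcal E_{\rm obs}$ while that of $\mathcal E_{\rm inv}$ persists. They also suggest that steering a network towards observable directions could make better use of its capacity.

In this picture the invisible error looks like waste. Orthogonal projection onto gradients deletes it, preserves $\mathcal E_{\rm obs}$ and lowers the DSM loss. An energy-based parametrization $s=\nabla\varphi$ never creates it. But the projection of a small network need not be a small network, which leaves the following question:

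<p align="center"><i>Can an efficient network be rid of its invisible error without increasing its observable error?</i></p>

In general it cannot. Let $D$ be the error of the white-noise score $s(x)=-x$. We exhibit a distribution with $D=\Theta(d)$ on which every efficient network satisfies

$$
\sqrt{\mathcal E_{\rm obs}}+\sqrt{\mathcal E_{\rm inv}}\ \ge\ (1-o(1))\sqrt D, \tag{Trade-off}
$$

and every point of this frontier is attained. An efficient network can remove almost all of the observable error, but only by turning it into invisible error.

The obstruction comes from information that is easy to use and hard to infer. Our data consist of a short key and a long signal, which can be efficiently denoised only with the key. In some samples the key is faded or erased. An unconstrained network switches its correction off when it cannot read the key. An energy must instead interpolate between values that differ by order $d$, across the short distance over which the key fades. This creates a large gradient in the key coordinates. The true log-density avoids the problem by inferring the key from the signal, which no efficient network can do.

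**Contributions.**

- **An exact trade-off.** We determine the frontier between $\mathcal E_{\rm obs}$ and $\mathcal E_{\rm inv}$ for an explicit family of distributions (Theorem 3.1). The lower bound covers all polynomial-size architectures, including approximately conservative ones.
- **The price of an energy.** Requiring $s=\nabla\varphi$ can multiply the best efficient error by $d^{1-\delta}$ (Corollary 3.2). It never multiplies it by more than $O(d\log^2 d)$, up to an inverse-polynomial term (Theorem 4.1).
- **A necessary assumption.** The separation is equivalent to the existence of one-way functions (Corollary 4.2).
- **A limit of scalar critics.** The critic of [3], at any polynomial size, can miss almost all of a pure gradient error that an unconstrained network removes (Proposition 4.3).

**Related work.** Salimans and Ho [4] found empirically that energy-based and unconstrained models can perform comparably. Chao et al. [5] penalize non-conservativity, and Horvat and Pfister [6] show that exact sampling does not require conservativity. To our knowledge, no superpolynomial separation between the two parametrizations was known.

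Our distribution builds on Gupta et al. [7], who prove hardness of posterior sampling. They display a key, encode a one-way function of it in the phases of fine periodic perturbations of a Gaussian, and approximate the score separately at low and high noise. We borrow these devices. The new ingredients are the fading key and a random age of the signal, which together create a divergence-free loop. Our upper bound starts from the variational likelihood formula of [8, 9]. Chewi et al. [10] use this formula to estimate values of the log-density, whereas we need its gradient. Appendix A gives further context.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\gamma_n$ for the standard Gaussian law, or density, on $\mathbb R^n$. Objects are sequences indexed by $d$, and inequalities hold for all large $d$. The letter $C$ and the symbol $\lesssim$ denote absolute constants. A quantity is *negligible* if it is $O(d^{-c})$ for every $c$.

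## 2 Background

**Forward diffusion.** We use the variance-preserving process $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$, with generator $L=\Delta-x\cdot\nabla$ and semigroup $P_t$. Thus

$$X_t=e^{-t}X_0+\sigma_t\xi,\qquad \sigma_t^2=1-e^{-2t},\qquad \xi\sim\gamma_d .$$

The density of $X_t$ is $p_t$, and its score satisfies $s_t^\star(X_t)=-\mathbb E[\xi\mid X_t]/\sigma_t$.

**Observable and invisible errors.** For time-indexed random vectors, set

$$\langle U,V\rangle=\int_{t_0}^T\mathbb E[U_t\cdot V_t]\,\mathrm dt,\qquad \|U\|^2=\langle U,U\rangle .$$

We identify a field $s$ with $s_t(X_t)$. Let $\Pi$ be the orthogonal projection, at each time, onto the closure of $\{\nabla\varphi(X_t):\varphi\in C_c^\infty\}$. By truncation, cutoff and mollification, this closure contains every square-integrable gradient of a locally Lipschitz function. With $e=s-s^\star$, define

$$
\mathcal E(s)=\|e\|^2,\qquad \mathcal E_{\rm obs}(s)=\|\Pi e\|^2,\qquad \mathcal E_{\rm inv}(s)=\|e-\Pi e\|^2 .
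$$

The quantity $\mathcal E$ is the excess likelihood-weighted DSM loss. Equivalently, it is the loss in the evidence lower bound (ELBO), in nats, relative to the true score [8]. We put $D=\mathcal E(-x)$.

**Efficient networks.** A *circuit field* rounds each coordinate of $(x,t)$ to $B$ binary digits on each side of the point and applies a Boolean circuit. Its size includes $B$. A field $s$ is *efficient* if, for every $c$, some circuit field of size $\mathrm{poly}(d)$ is within $d^{-c}$ of $s$ in $\|\cdot\|$. This includes standard neural networks with polynomially many weights of polynomial bit length, and their gradients.

An *energy-based model* is an efficient field $s_t=\nabla\varphi_t$ with $\varphi_t$ locally Lipschitz. It has $\mathcal E_{\rm inv}=0$.

A data law is *samplable* if a randomized algorithm approximates it to $W_2$ distance $2^{-B}$ in time $\mathrm{poly}(d,B)$.

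**Assumptions.** Let $\kappa=\log^2d$.

**(A1) Scales.** We have $T=\kappa$, $d^{-O(1)}\le t_0\le\kappa^{-2}$ and $\mathbb E|X_0|^4\le d^{O(1)}$. The time $t_0$ is computable in time $\mathrm{poly}(d)$.

**(A2) Pseudorandomness.** For some $k\le d^{1/4}$ and $n=d-k$, there is a map $G:\{\pm1\}^k\to\{\pm1\}^n$ computable in time $\mathrm{poly}(d)$. Circuits of size $\mathrm{poly}(d)$ have negligible advantage in distinguishing $G(u)$, for uniform $u$, from a uniform string.

**Role of the assumptions.** (A1) is a standing convention, and (A2) is used only for lower bounds. One-way functions, always meant to be secure against polynomial-size circuits, give (A2) with $k=\lceil d^\delta\rceil$ for every $\delta\in(0,1/4)$ [11]. Subexponentially secure ones give $k=\mathrm{polylog}(d)$. We write

$$\Lambda=k\kappa^4=k\log^8d .$$

## 3 The Cost of Conservativity: Trading Observable for Invisible Error

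**A signal with a fading key.** For $b\in\{\pm1\}^n$ and $r\ge0$, define a probability density with respect to $\gamma_n$ by

$$
q^b_r(z)=\prod_{i=1}^n\big(1+b_iA_r\sin(\kappa e^{-r}z_i)\big),\qquad A_r=\tfrac12e^{-\kappa^2\sigma_r^2/2}. \tag{1}
$$

Direct computation gives $q^b_r=P_rq^b_0$, so $r$ measures how long the signal has been noised. The average of $q_r^b$ over uniform $b$ is $1$.

Given $w\in[d^{-O(1)},1/2]$, put $\eta=\min\{w,d^{-1/2}\}$ and $a=1-w-\eta$. Draw three independent variables:

- a *key* $u$, uniform on $\{\pm1\}^k$;
- a *visibility* $\theta$, equal to $1$ with probability $a$, equal to $0$ with probability $w$, and uniform on $(0,1)$ with probability $\eta$;
- an *age* $\tau\in[0,\kappa^{-2}]$, with density $\omega(\tau)=2\kappa^2\sin^2(\pi\kappa^2\tau)$.

Given these, the data point $X_0=(Y_0,Z_0)\in\mathbb R^k\times\mathbb R^n$ has independent blocks

$$
Y_0\sim\mathcal N(\theta u,\kappa^{-2}I_k),\qquad Z_0\sim q^{G(u)}_\tau\,\gamma_n. \tag{2}
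$$

This law is samplable, has a smooth positive density, and satisfies the moment bound in (A1).

**Theorem 3.1.** *Suppose (A1)–(A2) hold and the data follow (2). Then $D=\Theta(d)$, and:*

*(i) Trade-off. Every efficient field $s$ satisfies*

$$
\sqrt{\Big(1+\frac{C\Lambda}{wd}\Big)\mathcal E_{\rm obs}(s)}+\sqrt{\frac{1-w}{w}\,\mathcal E_{\rm inv}(s)}\ \ge\ (1-o(1))\sqrt D. \tag{3}
$$

*(ii) An accurate network. Some efficient field has $\mathcal E(s)\le Cwd$.*

*(iii) Tightness. For fixed $w$ and every fixed $\alpha\in[0,1]$, some efficient field has*

$$
\mathcal E_{\rm obs}(s)=\big((1-\alpha)^2+o(1)\big)D,\qquad \mathcal E_{\rm inv}(s)=\Big(\frac{w\alpha^2}{1-w}+o(1)\Big)D .
$$

The proof is in Appendix B.2. Setting $\mathcal E_{\rm inv}=0$ in (3) separates the two parametrizations.

**Corollary 3.2.** *Suppose (A1)–(A2) hold.*

*(i) There is a samplable law with $D=\Theta(d)$ on which an efficient field has $\mathcal E\lesssim\Lambda\log d$, while every energy-based model has $\mathcal E=\mathcal E_{\rm obs}\ge(1-o(1))D$.*

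*(ii) For every $\varepsilon\in[d^{-O(1)},\Lambda]$, there is a samplable law on which an efficient field has $\mathcal E\le\varepsilon$, while every energy-based model has $\mathcal E=\mathcal E_{\rm obs}\gtrsim\varepsilon d/\Lambda$.*

*Proof.* Take $w=\Lambda\log d/d$ and $w=\varepsilon/(Cd)$, respectively. ∎

**Remarks.**

1. *Likelihood.* In Corollary 3.2(i), every energy-based model loses a constant number of nats per dimension in ELBO. Under subexponential security, the unconstrained network loses only $\mathrm{polylog}(d)$ nats in total. The fraction of samples with a faded or erased key is then only $\mathrm{polylog}(d)/d$.

2. *Three objectives have three different optima.* For $w=1/2$, inequality (3) becomes (Trade-off). Parts (i) and (iii) give the following values, up to $o(1)$.

   | Efficient field | $\mathcal E_{\rm obs}/D$ | $\mathcal E_{\rm inv}/D$ | $\mathcal E/D$ |
   |---|---|---|---|
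   | Best energy-based model | $1$ | $0$ | $1$ |
   | Best DSM loss | $1/4$ | $1/4$ | $1/2$ |
   | Best observable error | $0$ | $\ge1$ | $\ge1$ |

   Optimizing the observable error can therefore use polynomial capacity strictly better than DSM, as suggested in [3]. The resulting network has a DSM loss no better, to leading order, than that of the white-noise score.

3. *Soft constraints.* For $w=1/2$, any regularizer that enforces $\mathcal E_{\rm inv}=o(d)$ also enforces $\mathcal E_{\rm obs}\ge(1-o(1))D$.

## 4 From Score Networks to Energies

### 4.1 A Matching Upper Bound

The factor $d$ in Corollary 3.2(ii) is essentially the worst possible. The next theorem needs no cryptographic assumption and no smoothness of the network (proof in Appendix B.3).

**Theorem 4.1.** *Under (A1), for every efficient field $s$ and every $c>0$ there is an energy-based model $\nabla\varphi$ with*

$$
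\mathcal E(\nabla\varphi)\le C\,d\log^2d\cdot\mathcal E(s)+d^{-c}.
$$

*The potential $\varphi$ can itself be evaluated by polynomial-size circuits.*

Under subexponential security, the worst-case price of an energy is thus $\tilde\Theta(d)$. Theorem 4.1 also shows that the assumption behind the separation cannot be dropped (proof in Appendix B.4).

**Corollary 4.2.** *One-way functions exist if and only if there is a samplable law satisfying (A1) on which some efficient field has $\mathcal E\to0$, while every energy-based model has $\mathcal E\ge1$ for all large $d$.*

### 4.2 Estimation of the Observable Error

The diagnostic of [3] estimates $\mathcal E_{\rm obs}$ by maximizing, up to normalization,

$$\mathcal J(\varphi)=2\langle\nabla\varphi,e\rangle-\|\nabla\varphi\|^2$$

over a scalar critic. A critic is itself an energy-based model, so it inherits the obstruction.

**Proposition 4.3.** *For the law in Corollary 3.2(i), the field $s(x)=-x$ has a pure gradient error of size $D=\Theta(d)$. Every critic with efficient gradient has $\mathcal J(\varphi)\le o(D)$. Nevertheless, an efficient vector field $v$ attains $2\langle v,e\rangle-\|v\|^2=(1-o(1))D$.*

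*Proof.* For every $v$ we have $2\langle v,e\rangle-\|v\|^2=D-\mathcal E(-x-v)$. Apply both halves of Corollary 3.2(i). ∎

## 5 Discussion and Future Work

Invisible error can be a necessary by-product of learning the score efficiently. Its persistence during training is therefore not, by itself, evidence of wasted capacity. Training on the observable error can have a real advantage, but scalar critics may fail to detect the available gain.

Our lower bounds concern the DSM loss, the ELBO and the right-hand side of (Observable). They do not bound the endpoint divergence from below, since a network with a poor score can still sample well [12]. The examples are also cryptographic. Whether natural data contain features that are easy to use and hard to infer, at a scale that affects trained models, remains an empirical question.

## A Extended Related Work

**Reasons to want an energy.** Energies allow Metropolis corrections and model composition [13], and give convergence guarantees for plug-and-play reconstruction [14]. Without computational limits there is also a classical argument for them: admissible estimators of a Gaussian mean are generalized Bayes, and hence gradients [15]. Corollary 3.2 shows that restricting to gradients is no longer harmless at polynomial size.

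**Hardness of scores.** The results of [10, 12, 16] exhibit scores that are hard to learn or compute, whatever the parametrization. In Corollary 3.2(ii), the score has an explicit efficient approximation with vanishing error. The difficulty lies in making that approximation a gradient.

**Beyond path-space bounds.** Like [3], the works [17, 18] sharpen the passage from a given score error to a sampling error. We ask which errors an efficient network can have.

## B Proofs of Main Results

### B.1 Preliminary results

In this subsection and the next, the data follow (2). We use de Bruijn's identity for two laws evolving under the forward diffusion:

$$
\int_{t'}^{T}\mathbb E_{\mu_t}\Big|\nabla\log\frac{\mu_t}{\nu_t}\Big|^2\mathrm dt=\mathrm{KL}(\mu_{t'}\|\nu_{t'})-\mathrm{KL}(\mu_T\|\nu_T). \tag{4}
$$

In each application the densities are smooth with Gaussian tails, their scores have linear growth, and $\mu_t/\nu_t$ is bounded.

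**Conditional scores.** Given $(u,\theta,\tau)$, the blocks of $X_t$ are independent, with

$$
Y_t\sim\mathcal N(e^{-t}\theta u,\varsigma_t^2I_k),\qquad \varsigma_t^2=\sigma_t^2+e^{-2t}\kappa^{-2}\in[\kappa^{-2},1],\qquad Z_t\sim q^{G(u)}_{t+\tau}\gamma_n .
$$

Define

$$
m_t^u=\int\omega(\tau)\,q^{G(u)}_{t+\tau}\,\mathrm d\tau,\qquad g^u_t=\nabla\log m^u_t,\qquad g=(0,\,g_t^u(Z_t)).
$$

Then $g_t^u(Z_t)=\mathbb E[\nabla\log q^{G(u)}_{t+\tau}(Z_t)\mid u,Z_t]$, and $g$ is independent of $\theta$.

We work with the relative fields $h=s+x$ and $h^\star=s^\star+x$. Thus $e=h-h^\star$, $\Pi h^\star=h^\star$ and $D=\|h^\star\|^2$. The relative score conditional on $(u,\theta)$ is

$$
H=(H^y,\ g^u_t(Z_t)),\qquad H^y=Y_t-\varsigma_t^{-2}(Y_t-e^{-t}\theta u),
$$

and $h^\star=\mathbb E[H\mid X_t]$.

Each factor in (1) is at least $1/2$. Hence, pointwise,

$$
|\nabla\log q^b_{t+\tau}|,\ |g^u_t|\ \le\ \Gamma_t:=\sqrt n\,\kappa e^{-t}e^{-\kappa^2\sigma_t^2/2},\qquad \int_0^\infty\Gamma_t^2\,\mathrm dt\le\frac n2. \tag{5}
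$$

Since $1-\varsigma_t^2\le e^{-2t}$, we also have

$$
|H^y|\le\kappa^2e^{-t}\big(|Y_t|+\sqrt k\big). \tag{6}
$$

Any random vector obeying (6) has squared norm $O(\Lambda)$, even conditionally on $(u,\theta,\tau)$. The $y$-block of $h^\star$ obeys (6), because it is a conditional expectation of $H^y$ given $X_t$.

Finally, bounding KL by $\chi^2$ in each coordinate gives

$$
\mathrm{KL}(q_r^b\gamma_n\|\gamma_n)\le nA_r^2, \tag{7}
$$

which is negligible for $r\ge1/\kappa$. By convexity, mixtures of these laws with $r\ge1/\kappa$ also have negligible divergence from $\gamma_n$.

**Lemma B.1.** *Let $D_0=\|g\|^2$. Then $D_0=\Theta(d)$ and $\|h^\star-g\|^2\lesssim\Lambda$. In particular, $D=(1+o(1))D_0$.*

*Proof.* By (5), $D_0\le n/2$. For the lower bound, fix $u$ and $\tau$, and let $b=G(u)$ and $r=t_0+\tau\le2\kappa^{-2}$. Then $A_r\ge e^{-2}/2$, and

$$
\mathbb E[b_i\sin(\kappa Z_{t_0,i})\mid u,\tau]=\frac{A_r}2\Big(e^{-\kappa^2(1-e^{-r})^2/2}-e^{-\kappa^2(1+e^{-r})^2/2}\Big)\ge\frac1{40}.
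$$

Put $f(z)=\frac1{40}\sum_ib_i\sin(\kappa z_i)$. Hoeffding's lemma gives $\log\int e^f\mathrm d\gamma_n\le n/3200$. The Donsker–Varadhan inequality then gives

$$\mathrm{KL}(m^u_{t_0}\gamma_n\|\gamma_n)\ge\frac n{1600}-\frac n{3200}=\frac n{3200}.$$

By (4) and (7), $D_0\ge n/3200-o(1)$.

Let $p_t^u$ be the density of $X_t$ given $u$. The $z$-block of $\nabla\log(p^u_t/p_t)$ equals that of $g-h^\star$. Since $p_t^u\le2^kp_t$, identity (4) bounds its squared norm by $k\log2$. The $y$-block of $g-h^\star$ has squared norm $O(\Lambda)$ by (6). ∎

**A divergence-free loop.** Define three random vectors with disjoint supports:

$$
v_1=\frac{\mathbf 1_{\{\theta=1\}}}{a}\,g,\qquad v_0=\frac{\mathbf 1_{\{\theta=0\}}}{w}\,g,\qquad v_{\rm fade}=\frac{\mathbf 1_{\{0<\theta<1\}}}{\eta}\,\frac{\omega'(\tau)}{\omega(\tau)}\,e^{-t}(u,0).
$$

Since $\int(\omega')^2/\omega=4\pi^2\kappa^4$,

$$
\|v_1\|^2=\frac{D_0}a,\qquad\|v_0\|^2=\frac{D_0}w,\qquad\|v_{\rm fade}\|^2\le\frac{2\pi^2\Lambda}\eta. \tag{8}
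$$

**Lemma B.2.** *We have $\Pi(v_1-v_0-v_{\rm fade})=0$.*

*Proof.* Fix $t$ and $\varphi\in C_c^\infty$, and let $F(\theta,\tau)=\mathbb E[\varphi(X_t)\mid\theta,\tau]$. The equation $\partial_rq^b_r=Lq^b_r$ and Gaussian integration by parts give

$$
\partial_\tau F=-\mathbb E\big[\nabla_z\varphi(X_t)\cdot\nabla\log q^{G(u)}_{t+\tau}(Z_t)\ \big|\ \theta,\tau\big].
$$

Given $(u,\theta)$, the block $Y_t$ is independent of $(\tau,Z_t)$. Also, $\omega$ vanishes at both endpoints. Therefore

$$
\mathbb E[\nabla\varphi\cdot g\mid\theta]=-\int\omega\,\partial_\tau F\,\mathrm d\tau=\int\omega'(\tau)F(\theta,\tau)\,\mathrm d\tau .
$$

Subtract the value at $\theta=0$ from the value at $\theta=1$. Using $\partial_\theta F=e^{-t}\,\mathbb E[u\cdot\nabla_y\varphi\mid\theta,\tau]$, we obtain

$$
\mathbb E[\nabla\varphi\cdot(v_1-v_0)]=\int\omega'(\tau)\int_0^1\partial_\theta F\,\mathrm d\theta\,\mathrm d\tau=\mathbb E[\nabla\varphi\cdot v_{\rm fade}].\qquad∎
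$$

The next lemma is the only place where the security of $G$ is used.

**Lemma B.3.** *If $h$ is efficient, then $|\langle h,v_0\rangle|\le3$ for all large $d$ at which $\|h\|\le d$.*

*Proof.* We have $\|v_0\|\le\mathrm{poly}(d)$. Replacing $h$ by a sufficiently accurate circuit field therefore changes the inner product by at most $1$. Next let $\bar h=h\mathbf 1_{\{|h|\le M\}}$. By (5),

$$|\langle h-\bar h,v_0\rangle|\le\frac{\kappa\sqrt n\,\|h\|^2}{wM}\le1$$

for a suitable $M=\mathrm{poly}(d)$.

Consider the following test of a string $b$. Draw $t$ uniformly from $[t_0,T]$ and $\tau\sim\omega$. Then draw $Y\sim\mathcal N(0,\varsigma_t^2I_k)$ and $Z\sim q^b_{t+\tau}\gamma_n$ independently, and compute

$$
S=(T-t_0)\ \bar h^z_t(Y,Z)\cdot\nabla\log q^b_{t+\tau}(Z),
$$

where $\bar h^z$ is the $z$-block of $\bar h$. The test does not use the key.

If $b=G(u)$, then $(Y,Z)$ is distributed as $X_t$ given $\theta=0$, and $\mathbb ES=\langle\bar h,v_0\rangle$. If $b$ is uniform, then $\mathbb ES=0$, because

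$$\mathbb E_b[q^b_r\nabla\log q^b_r]=\nabla\,\mathbb E_b[q^b_r]=0.$$

The statistic is bounded by $\mathrm{poly}(d)$. The digits read by the circuit and the value of $S$ can be simulated in polynomial time with exponentially small error, since all the laws involved have explicit one-dimensional factors. Accepting with a probability affine in $S$ gives a polynomial-size distinguisher. By (A2), $\langle\bar h,v_0\rangle$ is negligible. ∎

### B.2 Proof of Theorem 3.1

Lemma B.1 gives $D=\Theta(d)$. Note that $a\ge1/4$ and $\Lambda=o(\sqrt d)$.

*Proof of (i).* If $\mathcal E(s)\ge D$, then (3) is immediate, because both coefficients are at least $1$. Otherwise $\|h\|\le2\sqrt D$, and Lemma B.3 applies.

*Step 1: The error correlates with $v_0$.* By Lemma B.1,

$$\langle h^\star,v_1\rangle=D_0+O(\sqrt{\Lambda d}).$$

Cauchy–Schwarz conditionally on $0<\theta<1$, together with (6), gives $|\langle h^\star,v_{\rm fade}\rangle|\lesssim\Lambda$, uniformly in $\eta$. Since $h^\star$ is a gradient, Lemma B.2 yields

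$$
\langle h^\star,v_0\rangle=\langle h^\star,v_1\rangle-\langle h^\star,v_{\rm fade}\rangle=(1+o(1))D. \tag{9}
$$

Combining (9) with Lemma B.3,

$$
(1-o(1))D\le|\langle e,v_0\rangle|\le\sqrt{\mathcal E_{\rm obs}}\ \|\Pi v_0\|+\sqrt{\mathcal E_{\rm inv}}\ \|v_0-\Pi v_0\|. \tag{10}
$$

*Step 2: The gradient part of $v_0$.* By Lemma B.2,

$$\Pi v_0=\Pi\big(av_1+(1-a)v_0-av_{\rm fade}\big).$$

The three supports are disjoint and $\eta\le w$, so (8) gives

$$
\|\Pi v_0\|^2\le\Big(a+\frac{(w+\eta)^2}{w}\Big)D_0+\frac{2\pi^2\Lambda}{\eta}\le(1+2\eta)D_0+\frac{2\pi^2\Lambda}\eta .
$$

Since $\Lambda/\eta\le\Lambda/w+o(d)$, this is at most $(1+o(1))\big(1+C\Lambda/(wd)\big)D$.

*Step 3: The remaining part of $v_0$.* The distance from $v_0$ to the gradients is at most its distance to $h^\star$. By (8), (9) and $w\le1/2$,

$$
\|v_0-\Pi v_0\|^2\le\frac{D_0}w-2\langle h^\star,v_0\rangle+D=(1+o(1))\,\frac{1-w}w\,D .
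$$

Substituting Steps 2 and 3 into (10) proves (3).

*Proof of (ii).* Let $t_1=1/\kappa$, $\hat u=\mathrm{sign}(y)$ and $\chi(y)=\mathbf 1\{\min_i|y_i|\ge1/2\}$. Let $p_t^Y$ be the density of $Y_t$. For $\lambda\in[0,2]$, define

$$
h^\lambda_t(y,z)=\begin{cases}\big(y-\varsigma_t^{-2}(y-e^{-t}\hat u),\ \ \lambda\chi(y)\,g_t^{\hat u}(z)\big),&t\le t_1,\\[2pt] \big(y+\nabla\log p_t^Y(y),\ \ 0\big),&t>t_1.\end{cases}
$$

This field is efficient. Both $g^{\hat u}_t$ and $\nabla\log p^Y_t$ are scores of one-parameter mixtures, over $\tau$ and $\theta$ respectively, of explicit product densities. On a ball of polynomial radius, the logarithms of those densities have polynomially bounded first and second derivatives in the point, the time and the parameter. Quadrature on polynomially many nodes thus gives any inverse-polynomial accuracy. Gaussian tails control the outside of the ball. The only discontinuities lie on the hyperplanes $y_i\in\{0,\pm1/2\}$ and $t=t_1$.

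Take $\lambda=1$. For $t>t_1$, the field is the relative score of $p^Y_t\otimes\gamma_n$. By (4), the error on this interval is at most $\mathrm{KL}(p_{t_1}\|p^Y_{t_1}\otimes\gamma_n)$. This is negligible by (7), since the law of $Z_{t_1}$ given $Y_{t_1}$ is a mixture of the laws $q^b_{t_1+\tau}\gamma_n$.

For $t\le t_1$, we have $\mathbb E|h^1-h^\star|^2\le\mathbb E|h^1-H|^2$ and $\varsigma_t^2\le3/\kappa$. Outside an event of probability $ke^{-\Omega(\kappa)}$, which is negligible,

$$
\theta=1\ \Rightarrow\ \hat u=u\ \text{ and }\ \chi=1,\qquad\qquad\theta=0\ \Rightarrow\ \chi=0. \tag{11}
$$

By (5) and (6), the exceptional event contributes negligibly. Off this event, $h^1=H$ when $\theta=1$. The event $\theta\ne1$ has probability at most $2w$, and the same two bounds show that it contributes $O(w(d+\Lambda))$. Since $w\ge d^{-O(1)}$, the total error is $O(wd)$.

*Proof of (iii).* Now $w$ is fixed and $\eta=d^{-1/2}$. Write $U\approx V$ when $\|U-V\|=o(\sqrt d)$, and take $\lambda=\alpha/(1-w)$.

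The $y$-block of $h^\lambda$ obeys (6), and $\Gamma_t$ is negligible for $t>t_1$. Together with (5) and (11), this gives $h^\lambda\approx\lambda av_1\approx\alpha v_1$.

We also have $v_{\rm fade}\approx0$ by (8), and $h^\star\approx g\approx av_1+wv_0$. Applying $\Pi$ and Lemma B.2 gives

$$h^\star\approx(a+w)\Pi v_1\approx\Pi v_1.$$

Hence $\Pi h^\lambda\approx\alpha h^\star$, and

$$
\mathcal E_{\rm obs}=\|\Pi h^\lambda-h^\star\|^2=\big((1-\alpha)^2+o(1)\big)D,
$$

$$
\mathcal E_{\rm inv}=\|h^\lambda\|^2-\|\Pi h^\lambda\|^2=\Big(\frac{\alpha^2}{1-w}-\alpha^2+o(1)\Big)D.\qquad∎
$$

### B.3 Proof of Theorem 4.1

The data law is now arbitrary, subject to (A1). Replace $s$ by a sufficiently accurate circuit field, and project $s_t$ onto the ball of radius $2\sqrt d/\sigma_t$. The projection increases $|e_t|$ by at most $(|s^\star_t|-2\sqrt d/\sigma_t)_+$. By Jensen's inequality, the second moment of this quantity is at most $\sigma_t^{-2}\,\mathbb E(|\xi|-2\sqrt d)_+^2$, which is negligible. We may therefore assume

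$$
|s_t|\le3\sqrt d/\sigma_t,\qquad\text{and hence}\qquad \mathbb E|e_t(X_t)|^4\le\mathrm{poly}(d). \tag{12}
$$

*Step 1: An energy estimate for the ELBO.* Suppose first that $s$ is smooth, compactly supported and satisfies (12). Define

$$
\phi_t=P_{T-t}\log\gamma_d-\int_t^TP_{r-t}\big(2\nabla\!\cdot s_r+|s_r|^2+d\big)\,\mathrm dr,\qquad\psi_t=\phi_t-\log p_t .
$$

The Fokker–Planck equation gives $(\partial_t+L)\log p_t=2\nabla\!\cdot s_t^\star+|s_t^\star|^2+d$. Consequently,

$$
(\partial_t+L)\psi_t=2p_t^{-1}\nabla\!\cdot(p_te_t)+|e_t|^2 .
$$

Itô's formula and integration by parts yield

$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\psi_t^2=2\,\mathbb E|\nabla\psi_t|^2-4\,\mathbb E[\nabla\psi_t\cdot e_t]+2\,\mathbb E[\psi_t|e_t|^2],
$$

where all functions are evaluated at $X_t$.

To justify these operations, note that Jensen's inequality gives $-\log p_t(x)=O(1+|x|^2)$ and

$$\mathbb E[|\xi|^2\mid X_t=x]\le-2\log\big((2\pi\sigma_t^2)^{d/2}p_t(x)\big).$$

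So $\log p_t$, $|\nabla\log p_t|^2$ and $\nabla^2\log p_t$ grow at most quadratically. The fourth moment in (A1) then supplies the required integrability.

Integrate in time and use $4\langle\nabla\psi,e\rangle\le\|\nabla\psi\|^2+4\|e\|^2$. This gives

$$
\|\nabla\psi\|^2\le\mathbb E\psi_T^2+4\|e\|^2+2\int_{t_0}^T\mathbb E\big[(-\psi_t)|e_t|^2\big]\,\mathrm dt. \tag{13}
$$

*Step 2: Bounding the right-hand side.* Let $\ell(x',x)$ be the logarithm of the transition density from $x'$ to $x$ in time $T$, relative to $\gamma_d(x)$. Then

$$|\ell(x',x)|\lesssim e^{-T}(d+|x|^2+|x'|^2).$$

Let $X_0'$ be an independent copy of $X_0$. We have

$$e^{-\psi_T}=\mathbb E[e^{\ell(X_0',X_T)}\mid X_T],\qquad e^{\psi_T}=\mathbb E[e^{-\ell(X_0,X_T)}\mid X_T].$$

Jensen's inequality therefore gives

$$
\mathbb E[\ell(X_0',X_T)\mid X_T]\le-\psi_T\le\mathbb E[\ell(X_0,X_T)\mid X_T].
$$

Since $e^{-T}$ is negligible, so is $\mathbb E\psi_T^2$.

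Gaussian integration by parts gives $|P_{r-t}\nabla\!\cdot s_r|\le3d/(\sigma_r\sigma_{r-t})$. Moreover, $\log p_t\le-\frac d2\log(2\pi\sigma_t^2)$, and

$$
\int_t^T\Big(\frac1{\sigma_r\sigma_{r-t}}+\frac1{\sigma_r^2}\Big)\mathrm dr\lesssim T+\log\frac1{t_0}\lesssim T .
$$

It follows that

$$
-\psi_t(X_t)\le CdT+\tfrac12e^{-2(T-t)}|X_t|^2\le C'dT+e^{-2T}|X_0|^2+(|\xi|^2-4d)_+ .
$$

The last two terms have negligible second moments. By (12), Cauchy–Schwarz and (13),

$$
\|\nabla\psi\|^2\le CdT\,\mathcal E(s)+\text{negligible}. \tag{14}
$$

The negligible term is uniform over fields satisfying (12).

*Step 3: Smoothing.* Let $\rho$ be a small inverse polynomial. Put $\tilde\phi_t=P_\rho\phi_{t+\rho}$ for $t\le T-\rho$, and $\tilde\phi_t=0$ afterwards. For $t\le T-\rho$,

$$
\nabla\tilde\phi_t(X_t)=e^{-\rho}\,\mathbb E[\nabla\phi_{t+\rho}(X_{t+\rho})\mid X_t],\qquad e^{-\rho}s^\star_{t+\rho}(X_{t+\rho})=\mathbb E[s_t^\star(X_t)\mid X_{t+\rho}].
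$$

Write $I_t=\mathbb E|s_t^\star|^2\le d/\sigma_t^2$. Jensen's inequality and Pythagoras' theorem give

$$
\mathbb E|\nabla\tilde\phi_t-s^\star_t|^2\le e^{-2\rho}\,\mathbb E|\nabla\psi_{t+\rho}|^2+I_t-e^{-2\rho}I_{t+\rho}.
$$

Integrating, including the final interval, and using (14),

$$
\mathcal E(\nabla\tilde\phi)\le CdT\,\mathcal E(s)+\rho(1+2T)\,d/\sigma_{t_0}^2+\text{negligible}. \tag{15}
$$

For $t\le T-\rho$, up to a function of $t$ alone, we have $\tilde\phi_t(x)=-\frac12e^{-2(T-t)}|x|^2-U_t(x)$, where

$$
U_t(x)=\int_{t+\rho}^T\mathbb E\Big[\frac{2\,\xi\cdot s_r(x_r)}{\sigma_{r-t}}+|s_r(x_r)|^2\Big]\mathrm dr,\qquad x_r=e^{-(r-t)}x+\sigma_{r-t}\xi. \tag{16}
$$

This formula contains no derivative of $s$. Derivatives of $U$ fall on Gaussian kernels of variance at least $\sigma_\rho^2$. Thus $\nabla U$ is bounded, and it converges pointwise under bounded almost-everywhere convergence of $s$. Approximating by smooth fields extends (15) to our clipped circuit field.

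The same differentiation shows that $\nabla U$ is Lipschitz in $x$ with constant $\mathrm{poly}(d)$, and in $t$ with constant $\mathrm{poly}(d)(1+|x|)$.

*Step 4: An efficient potential.* Monte Carlo averages of (16) need not be continuous in $x$, so we interpolate them. Take a grid of dyadic mesh $\beta$ in space and time. At each node, estimate (16) from $N$ independent seeds for $(r,\xi)$, using the same seeds at all nodes. The estimate $\hat U$ has mean squared error $\mathrm{poly}(d)/N$ at each node. Truncating $\xi$ at norm $d$ and using polynomially many digits adds a negligible error, because the cell containing a query then changes with negligible probability.

At each grid time, extend $\hat U$ linearly over the Kuhn triangulation [19]. Its simplices have vertices $x_0+\beta\sum_{i\le j}\mathbf e_{\pi(i)}$, $0\le j\le d$, where $x_0$ is a node, $\pi$ is a permutation and $\mathbf e_i$ are the coordinate vectors. The simplex containing $x$ is found by sorting the fractional parts of $x/\beta$. The extension is Lipschitz, and it and its gradient require only $d+1$ node values. Keep it constant between grid times.

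Each partial derivative of the extension is a difference quotient of $\hat U$ along a coordinate edge within distance $\beta\sqrt d$ of $x$. Therefore

$$
\mathbb E_{\rm seeds}\|\nabla\hat U-\nabla U\|^2\le\mathrm{poly}(d)\Big(\beta^2+\frac1{N\beta^2}\Big).
$$

Choose $\rho$, then $\beta$, then $1/N$ to be sufficiently small inverse polynomials, and fix seeds that attain this average. Let $\varphi$ be $\tilde\phi$ with $\hat U$ in place of $U$.

Rounding the input to polynomially many digits changes its simplex or time interval with negligible probability, and $|\nabla\varphi_t(x)|\le\mathrm{poly}(d)+|x|$. So $\nabla\varphi$ is efficient. The theorem follows from (15), the triangle inequality and $T=\log^2d$. ∎

### B.4 Proof of Corollary 4.2

If one-way functions exist, apply Corollary 3.2(ii) with $k=\lceil d^{1/8}\rceil$ and $\varepsilon=d^{-1/2}$.

Suppose they do not exist. By Impagliazzo and Luby [20], every polynomial-time function $f$ of $\mathrm{poly}(d)$ uniform bits $\zeta$ then has a distributional inverter. Precisely, for each $c$ there is a polynomial-size randomized circuit $\mathsf I$ such that $(\zeta,f(\zeta))$ and $(\mathsf I(f(\zeta)),f(\zeta))$ are within $d^{-c}$ in total variation for infinitely many $d$.

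Fix a samplable law satisfying (A1), and draw $t$ uniformly from $[t_0,T]$. Let $R$ be the projection of $-\xi/\sigma_t$ onto the ball of radius $2\sqrt d/\sigma_t$. Then $|R|\le\mathrm{poly}(d)$, and $\mathbb E[R\mid X_t,t]$ is negligibly close to $s^\star$ in mean square.

Let $O$ be the rounding of $(X_t,t)$ to $d$ digits, and draw $(X',t')$ uniformly from the cell of $O$. The $(x,t)$-derivatives of the Gaussian transition density have polynomial $L^1$ norm on average over $X_0$. Hence $(X_0,X',t')$ and $(X_0,X_t,t)$ are negligibly close in total variation. Recomputing $R$ from $(X_0,X',t')$ also changes it negligibly in mean square.

Thus $R$ can be predicted from $O$ as well as from $(X_t,t)$, up to a negligible loss. By Pythagoras' theorem, $\mathbb E[R\mid O]$ is negligibly close to $s^\star$.

By samplability, $(O,R)$ can be generated with negligible error from polynomially many bits $\zeta$. Apply the inverter to the map $\zeta\mapsto O$, and average the resulting values of $R$ over polynomially many runs. After fixing the randomness, we obtain a circuit field with $\mathcal E\le d^{-2}$ for infinitely many $d$. Theorem 4.1 converts it into an energy-based model with $\mathcal E<1$ for infinitely many $d$. So no samplable law exhibits the stated separation. ∎
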